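\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{xspace}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\kzC}{\textsc{$(k,z)$-Clustering}\xspace}
\newcommand{\kMedian}{\textsc{$k$-Median}\xspace}
\newcommand{\kMeans}{\textsc{$k$-Means}\xspace}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\OPT}{OPT}

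\begin{document}

\title{Coresets for Kernel Clustering via Lines in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short and elementary proof of the theorem of Jiang, Krauthgamer, Lou
and Zhang that kernel \kzC, for every kernel, admits $\epsilon$-coresets of size
$2^{O(z)}\poly(k\epsilon^{-1})$ that can be found in time $\tilde O(nk)$.
The original proof rests on terminal embeddings, VC-dimension bounds and
iterative size reduction. Ours analyzes one round of importance sampling from
first principles, and uses none of these tools, and no nets or chaining.

The main observation is that the arctangent of a rescaled distance is, up to a
factor $\pi$, exactly an average of half-plane indicators. Independence of the
dimension then follows from the fact that $N\ge2$ lines cut the plane into at
most $N^2$ regions.
\end{abstract}

\section{Introduction}

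Kernel clustering groups a dataset $X$ by the geometry of its image in a Hilbert
space, while accessing this image only through inner products.
Formally, $K:X\times X\to\RR$ is a \emph{kernel} if some \emph{feature map}
$\varphi$ from $X$ to a real Hilbert space $\calH$ satisfies
$K(x,y)=\langle\varphi(x),\varphi(y)\rangle$ for all $x,y\in X$.
Given weights $w_X$ and an exponent $z\ge1$, \emph{kernel \kzC} asks for a set
$C\subseteq\calH$ of $k$ centers with the smallest value of
\[
  \cost_z^\varphi(X,C):=\sum_{x\in X}w_X(x)\cdot\min_{c\in C}\|\varphi(x)-c\|^z .
\]
The exponents $z=1$ and $z=2$ give kernel \kMedian and kernel \kMeans.
A reweighted subset $S\subseteq X$ is an \emph{$\epsilon$-coreset} if
\begin{equation}\label{eqn:coreset}
  \cost_z^\varphi(S,C)\in(1\pm\epsilon)\cdot\cost_z^\varphi(X,C)
\end{equation}
holds simultaneously for all feature maps $\varphi$ of $K$ and all sets $C$ of
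$k$ centers.
Jiang, Krauthgamer, Lou and Zhang~\cite{JKLZ} showed that coresets of size
$2^{O(z)}\poly(k\epsilon^{-1})$ can be built in near-linear time, and derived
approximation and streaming algorithms from them.

\paragraph{Analytical challenges.}
Importance sampling easily gives~\eqref{eqn:coreset} for one fixed $C$.
The difficulty is to handle all $C$ at once, paying nothing for the dimension of
$\calH$ or the size of $X$.
In~\cite{JKLZ}, this is done by a reduction to the Euclidean coresets of
Braverman, Jiang, Krauthgamer and Wu~\cite{BJKW}, whose proof has three layers.
A terminal embedding~\cite{NN} lowers the dimension to $O(\epsilon^{-2}\log n)$.
The sampling framework of~\cite{FL,FSS}, with a bound on the shattering dimension
of weighted distance functions, then gives a coreset whose size depends on
$\log n$. Finally, the construction is iterated, with a schedule of errors and
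failure probabilities, until the dependence on $n$ disappears.

\paragraph{Our approach.}
We do not try to find one low-dimensional picture of the data that is accurate
for every center. It is enough to have a \emph{random} picture that is correct
on average for each center, because the sampling error of an average of
functions is at most the average of their sampling errors.
This requirement is so weak that a two-dimensional picture meets it exactly.

\subsection{Our Results}

We reprove the main theorem of~\cite{JKLZ} (Theorem~3.1 there) in its full
generality: arbitrary kernels, arbitrary weights, every real $z\ge1$, and all
feature maps at once.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
For every $n$-point weighted dataset and every kernel, one round of importance
sampling takes time $\tilde O(nk)$ and yields, with high constant probability, an
$\epsilon$-coreset for kernel \kzC of size
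$2^{O(z)}k^4\epsilon^{-2}\log(2k/\epsilon)$.
\end{theorem}

\paragraph{Comparison to previous coresets.}
The route through~\cite{BJKW} is the simplest earlier proof of this theorem that
we know. We replace its three layers by Lemma~\ref{lemma:key} and three textbook
inequalities, each of which we prove in a few lines.
The algorithm is simpler too, as it has no outer loop. (The experiments
in~\cite{JKLZ} already omit this loop, although the proof there needs it.)

The theorem of~\cite{JKLZ} leaves its polynomial unspecified. The one inherited
from~\cite{BJKW} is $\tilde O(k^2\epsilon^{-4})$ for fixed $z$, so ours is better
in $\epsilon$ and worse in $k$. Section~\ref{sec:k2}, which is not needed for the
theorem, shows that the same averaging principle also recovers
$\tilde O(k^2\epsilon^{-4})$ in one round, if one is willing to quote classical VC
theory. We do not attain the optimal size, which for fixed $z$ is
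$\tilde\Theta(\min\{k^{(2z+2)/(z+2)}\epsilon^{-2},\,k\epsilon^{-z-2}\})$
\cite{CLSS,CLSSS,HLW,HHLX}.

\paragraph{Technical overview.}
Importance sampling succeeds if the sample estimates the means of all functions
$x\mapsto\min\{1,\lambda\dist(x,C)/t_x\}^z$. Here the scales $t_x$ are determined
by the sampling probabilities, and $\lambda$ normalizes the cost of $C$.
These scales can vary enormously between points, which is an obstacle to the
usual bounds for bounded data.
By the contraction inequality, we may pass to a single center $c$ and replace
$\min\{1,\cdot\}^z$ by $\arctan$, losing a factor $O(zk)$.
Now, for a standard Gaussian vector $g$ and an independent standard Gaussian
scalar $\gamma$,
\[
  \arctan\frac{\lambda\|x-c\|}{t_x}
  =\pi\cdot\Pr\big[\lambda\langle g,x\rangle-\lambda\langle g,c\rangle>|\gamma|t_x\big].
\]
Once $g$ and $\gamma$ are fixed, this event says that the planar point
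$(\lambda,\lambda\langle g,c\rangle)$ lies below a line that depends only on $x$.
Thus $N$ sampled points exhibit at most $N^2$ patterns, whatever the dimension
and the scales are.

\subsection{Comparison to Other Approaches}

Other proofs of dimension-independent coreset bounds either reduce the dimension
in a data-dependent way~\cite{FSS,SW,HV}, or divide the points into rings and
groups and construct nets of cost vectors, usually combined with
chaining~\cite{CSS,CLSS,CLSSS,HLW}. In the second style, Bansal et
al.~\cite{BCPSS} proved that one round of importance sampling is essentially
optimal for \kMeans and \kMedian. These analyses are much longer than ours, and
the later ones give sharper bounds.

Rademacher averages have been used for clustering before.
The closest argument is that of Biau, Devroye and Lugosi~\cite{BDL}, from which we
borrow the removal of the minimum over centers by contraction.
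They bound the additive error of \kMeans for bounded data in a Hilbert space, by
expanding squared distances into inner products. Additive bounds for general $z$
were obtained in~\cite{BLST} through terminal embeddings and chaining.
Carmel and Krauthgamer~\cite{CK} use contraction to analyze uniform sampling on
well-separated \kMeans instances. Alishahi and Phillips~\cite{AP} combine
Rademacher averages with the importance sampling of~\cite{LS,FL} to get
dimension-free coresets for classification, and our
Corollary~\ref{cor:sampling} follows the same scheme.

Our remaining ingredients also have precedents.
The Gaussian identity is a form of the angle formula behind hyperplane
rounding~\cite{GW}. Passing from ranges to averages of ranges is familiar from
boosting~\cite{SFBL} and kernel density estimation~\cite{JKPV}, and random
projections serve a similar purpose in margin bounds~\cite{GKL}.
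The computation of the sampling probabilities (Lemmas~\ref{lemma:scores}
and~\ref{lemma:seeding}) is known~\cite{LS,VX,AV,ADK}, and we include proofs only
to be self-contained.
What we believe to be new is the reduction to lines in the plane in
Lemma~\ref{lemma:key}, and the resulting proof of the theorem.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.}
Let $w:=w_X$ and $w(Y):=\sum_{y\in Y}w(y)$. Points of weight zero are discarded.
A \emph{center set} is a nonempty set of at most $k$ points, and
$\dist(x,C):=\min_{c\in C}\|x-c\|$.
The notation $\tilde O(f)$ hides factors polylogarithmic in $f$.
By convexity, $(a_1+\dots+a_j)^z\le j^{z-1}(a_1^z+\dots+a_j^z)$ for
$a_1,\dots,a_j\ge0$, and we use this without comment.

\paragraph{Kernel functions.}
As observed in a slightly different form in~\cite{JKLZ}, it suffices to treat one
finite-dimensional feature map. Let $d:=n+k$, and obtain a feature map
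$\varphi_0:X\to\RR^d$ by factoring the kernel matrix.
Consider any feature map $\varphi$ and any center set $C$ in its feature space.
Since $\varphi(X)$ and $\varphi_0(X)$ have the same Gram matrix,
$\varphi(x)\mapsto\varphi_0(x)$ defines a linear isometry from
$\Span(\varphi(X))$ into $\RR^d$. It extends to $\Span(\varphi(X)\cup C)$,
because at least $k$ dimensions of $\RR^d$ are still unused.
Hence~\eqref{eqn:coreset} for $\varphi_0$ implies~\eqref{eqn:coreset} for all
$\varphi$.
From now on we write $x$ for $\varphi_0(x)$ and $\cost$ for
$\cost_z^{\varphi_0}$, and $\OPT$ is the least cost of a center set in $\RR^d$.

\paragraph{Data model.}
A kernel query, an operation on real numbers, and a draw of a uniform random
number each take unit time. The algorithm never computes $\varphi_0$. It needs
only distances between data points, which it gets from
$\|x-y\|^2=K(x,x)+K(y,y)-2K(x,y)$.

\paragraph{Rademacher averages.}
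For a nonempty bounded set $V\subseteq\RR^N$, let
$\Rad(V):=\EE_\sigma\sup_{v\in V}\langle\sigma,v\rangle$, where $\sigma$ is
uniform in $\{\pm1\}^N$. Since $\sigma$ and $-\sigma$ have the same distribution,
Minkowski combinations satisfy $\Rad(aU+bV)=|a|\Rad(U)+|b|\Rad(V)$.
Functions on $\RR$ act on vectors coordinatewise.
Given i.i.d.\ samples $x_1,\dots,x_N$ from a distribution $p$ on $X$, we write
$Pf:=\sum_xp_xf(x)$ and $P_Nf:=\frac1N\sum_if(x_i)$.
We need Massart's lemma, the contraction inequality and symmetrization; see,
e.g., \cite[Chapter~26]{SB}.

\begin{fact}\label{fact:rad}
The following hold.
\begin{enumerate}
\item[(a)] If $V\subseteq\{0,1\}^N$, then $\Rad(V)\le\sqrt{2N\ln|V|}$.
\item[(b)] If $h:\RR\to\RR$ is $L$-Lipschitz, then $\Rad(h(V))\le L\Rad(V)$.
\item[(c)] If $\calF$ is a family of functions $X\to[0,1]$ that contains the zero
function, then
\[
  \EE\sup_{f\in\calF}|P_Nf-Pf|
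  \le\frac4N\,\EE\Rad\big(\{(f(x_i))_{i\le N}:f\in\calF\}\big).
\]
\end{enumerate}
\end{fact}

\begin{proof}
(a) For $\beta>0$, Jensen's inequality gives
$e^{\beta\Rad(V)}\le\sum_{v\in V}\EE e^{\beta\langle\sigma,v\rangle}
\le|V|e^{\beta^2N/2}$. Take logarithms and optimize $\beta$.

(b) Scale so that $L=1$, and remove $h$ from one coordinate $i$ at a time.
Fix all signs except $\sigma_i$, and let $r(v)$ be the contribution of the other
coordinates. Then
\begin{align*}
  2\EE_{\sigma_i}\sup_v\big(r(v)+\sigma_ih(v_i)\big)
  &=\sup_{u,v}\big(r(u)+r(v)+h(u_i)-h(v_i)\big)\\
  &\le\sup_{u,v}\big(r(u)+r(v)+|u_i-v_i|\big)
  =2\EE_{\sigma_i}\sup_v\big(r(v)+\sigma_iv_i\big),
\end{align*}
where the last step drops the absolute value by the symmetry between $u$ and $v$.

(c) As $0\in\calF$, the supremum is at most $\sup_f(P_Nf-Pf)+\sup_f(Pf-P_Nf)$.
Let $x_1',\dots,x_N'$ be an independent copy of the sample.
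By Jensen's inequality, each of the two terms has expectation at most
$\frac1N\EE\sup_f\sum_i(f(x_i)-f(x_i'))$.
Swapping $x_i$ with $x_i'$ preserves the distribution, so we may multiply the
$i$-th summand by $\sigma_i$. Now take the supremum separately for the two
samples.
\end{proof}

\section{Coresets for Kernel \texorpdfstring{\kzC}{(k,z)-Clustering}}

\begin{theorem}\label{thm:main}
Fix a constant $0<\delta<1$. There is an algorithm that receives a weighted set
$X$ of $n$ points, an oracle for a kernel $K$ on $X$, an integer $k\ge1$, and
reals $z\ge1$ and $0<\epsilon<1$, runs in time $O(nk+n\log n)$, and outputs a
reweighted subset $S\subseteq X$ of at most
$2^{O(z)}k^4\epsilon^{-2}\log(2k/\epsilon)$ points.
With probability at least $1-\delta$, the output is an $\epsilon$-coreset for
kernel \kzC.
\end{theorem}

The heart of the proof is Lemma~\ref{lemma:key}. It implies that importance
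sampling works with any valid scores of small total
(Corollary~\ref{cor:sampling}), and it then remains to compute such scores in the
usual way.

\begin{lemma}\label{lemma:key}
Let $N\ge2$, $x_1,\dots,x_N\in\RR^d$ and $t_1,\dots,t_N>0$. Then the set
\[
  F:=\Big\{\big(\min\{1,\lambda\dist(x_i,C)/t_i\}^z\big)_{i\le N}
  \;:\;\lambda\ge0,\ C\text{ a center set}\Big\}
\]
satisfies $\Rad(F)\le4\pi zk\sqrt{N\ln N}$.
\end{lemma}

\begin{proof}
\emph{One center.}
We first bound the Rademacher average of
\[
  V:=\Big\{\big(\arctan(\lambda\|x_i-c\|/t_i)\big)_{i\le N}
  \;:\;\lambda\ge0,\ c\in\RR^d\Big\}.
\]
Let $g\in\RR^d$ and $\gamma\in\RR$ be independent standard Gaussians.
For every $u\in\RR^d$,
\begin{equation}\label{eqn:wedge}
  \arctan\|u\|=\pi\cdot\Pr\big[\langle g,u\rangle>|\gamma|\big].
\end{equation}
This is clear for $u=0$. Otherwise, $(\langle g,u\rangle/\|u\|,\gamma)$ is a
standard Gaussian in the plane, which is rotation invariant, and the event is a
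wedge of angle $2\arctan\|u\|$ at the origin.

For fixed $g$ and $\gamma$, consider the $N$ lines
$b=a\langle g,x_i\rangle-|\gamma|t_i$ in the $(a,b)$-plane.
The \emph{pattern} of a point $(a,b)$ is the vector in $\{0,1\}^N$ that indicates
which lines pass strictly above it. Let $H_{g,\gamma}$ be the set of all patterns.
Moving a point slightly upwards takes it off all the lines without changing its
pattern, and the pattern is constant in each region cut out by the lines.
The $i$-th line adds at most $i$ regions, so
$|H_{g,\gamma}|\le1+N(N+1)/2\le N^2$.

By~\eqref{eqn:wedge} with $u=\lambda(x_i-c)/t_i$, the vector of $V$ with
parameters $\lambda,c$ equals $\pi$ times the expected pattern of the point
$(\lambda,\lambda\langle g,c\rangle)$.
A supremum of expectations is at most the expected supremum, so
Fact~\ref{fact:rad}(a) gives
\[
  \Rad(V)\le\pi\EE_{g,\gamma}\Rad(H_{g,\gamma})\le2\pi\sqrt{N\ln N}.
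\]

\emph{Many centers.}
Let $U\wedge V$ be the set of coordinatewise minima of a vector in $U$ and a
vector in $V$. Since $\min\{a,b\}=\frac12(a+b-|a-b|)$,
Fact~\ref{fact:rad}(b) applied to the absolute value gives
\[
  \Rad(U\wedge V)\le\tfrac12\Rad(U+V)+\tfrac12\Rad(U-V)=\Rad(U)+\Rad(V).
\]
Hence the $k$-fold minimum $V_k:=V\wedge\dots\wedge V$ has
$\Rad(V_k)\le k\Rad(V)$.
Let $h(\theta):=(\tan\theta)^z$ on $[0,\pi/4]$, extended by $0$ to the left and by
$1$ to the right. Inside this interval,
$h'(\theta)=z(\tan\theta)^{z-1}(1+\tan^2\theta)\le2z$, so $h$ is $2z$-Lipschitz.
As $\arctan$ is increasing and $h(\arctan y)=\min\{1,y\}^z$ for $y\ge0$, we have
$F\subseteq h(V_k)$. By Fact~\ref{fact:rad}(b) again, $\Rad(F)\le2zk\Rad(V)$.
\end{proof}

Call positive numbers $(s_x)_{x\in X}$ \emph{valid scores} if
\begin{equation}\label{eqn:valid}
  w(x)\dist(x,C)^z\le s_x\cdot\cost(X,C)
  \qquad\text{for all $x\in X$ and all center sets $C$.}
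\end{equation}
Let $T:=\sum_xs_x$ be their total. \emph{Importance sampling} forms $S$ by $N$
independent draws from the distribution $p_x:=s_x/T$, where each draw of $x$ adds
$w(x)/(Np_x)$ to the weight of $x$ in $S$.

\begin{corollary}\label{cor:sampling}
Importance sampling with valid scores and $N\ge2$ draws yields an
$\epsilon$-coreset, except with probability at most
$16\pi zkT\epsilon^{-1}\sqrt{(\ln N)/N}$.
\end{corollary}

\begin{proof}
Let $t_x:=(s_x/w(x))^{1/z}$, and let $\calF$ consist of the functions
$f_{\lambda,C}(x):=\min\{1,\lambda\dist(x,C)/t_x\}^z$ for all $\lambda\ge0$ and
center sets $C$. By Fact~\ref{fact:rad}(c) and Lemma~\ref{lemma:key},
\[
  \EE\sup_{f\in\calF}|P_Nf-Pf|\le16\pi zk\sqrt{(\ln N)/N}.
\]
By Markov's inequality, the supremum is at most $\epsilon/T$ except with the
stated probability. Assume this event, and consider a center set $C$.
If $\cost(X,C)=0$, then also $\cost(S,C)=0$.
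Otherwise, take $f=f_{\lambda,C}$ with $\lambda=\cost(X,C)^{-1/z}$.
By~\eqref{eqn:valid} the truncation at $1$ has no effect, and therefore
\begin{equation}\label{eqn:normalized}
  f(x)=\frac{w(x)\dist(x,C)^z}{s_x\cost(X,C)},\qquad
  Pf=\frac1T,\qquad
  P_Nf=\frac1T\cdot\frac{\cost(S,C)}{\cost(X,C)}.
\end{equation}
Thus $|P_Nf-Pf|\le\epsilon/T$ is precisely~\eqref{eqn:coreset}.
\end{proof}

The rest is standard. Valid scores can be read off a rough solution, which is
allowed to use more than $k$ centers~\cite{LS,VX}.
For nonempty $A\subseteq X$, partition $X$ according to the nearest point of $A$,
with ties broken arbitrarily, and let $A(x)$ be the part containing $x$.

\begin{lemma}\label{lemma:scores}
Suppose that $\cost(X,A)\le\alpha\OPT$, where $\alpha\ge1$.
With the convention $0/0=0$, the scores
\begin{equation}\label{eqn:scores}
  s_x:=3^z\alpha\left(\frac{w(x)\dist(x,A)^z}{\cost(X,A)}
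  +\frac{w(x)}{w(A(x))}\right)
\end{equation}
are valid, and their total is at most $3^z\alpha(|A|+1)$.
\end{lemma}

\begin{proof}
Let $C$ be a center set. Every $y\in A(x)$ satisfies
$\dist(x,C)\le\dist(x,A)+\dist(y,A)+\dist(y,C)$.
Raising this to the power $z$ and taking the $w$-weighted average over
$y\in A(x)$, we get
\[
  \dist(x,C)^z\le3^{z-1}\left(\dist(x,A)^z
  +\frac{\cost(X,A)+\cost(X,C)}{w(A(x))}\right).
\]
Now~\eqref{eqn:valid} follows from $\cost(X,A)\le\alpha\cost(X,C)$.
The two fractions in~\eqref{eqn:scores} sum over $x$ to at most $1$ and $|A|$,
respectively.
\end{proof}

A rough solution is found by \emph{$D^z$-sampling}. It starts with a set $A$
consisting of one arbitrary data point, and in each round adds a point $y\in X$
drawn with probability $w(y)\dist(y,A)^z/\cost(X,A)$. A round does nothing if
$\cost(X,A)=0$. The analysis below follows~\cite{AV,ADK}.

\begin{lemma}\label{lemma:seeding}
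After $m$ rounds of $D^z$-sampling, $\Pr[\cost(X,A)>4^{z+1}\OPT]\le4k/m$.
\end{lemma}

\begin{proof}
Partition $X$ into at most $k$ clusters according to an optimal center set
$C^\star$. Call a cluster $Y$ \emph{settled} if
$\cost(Y,A)\le2\cdot4^z\cost(Y,C^\star)$. A settled cluster stays settled.

Consider a round that starts with $\cost(X,A)>4^{z+1}\OPT$.
The settled clusters carry at most half of $\cost(X,A)$, so the new point falls in
an unsettled cluster with probability at least $1/2$.
Condition on this cluster being $Y$, and let $a:=\cost(Y,A)$ and
$b_y:=\cost(Y,\{y\})$.
Averaging $\dist(y,A)^z\le2^{z-1}(\dist(x,A)^z+\|x-y\|^z)$ over $x\in Y$ with
weights $w$ gives $\dist(y,A)^z\le2^{z-1}(a+b_y)/w(Y)$.
Since $(a+b_y)\min\{a,b_y\}\le2ab_y$, the expected cost of $Y$ after the round is
at most
\[
  \sum_{y\in Y}\frac{w(y)\dist(y,A)^z}{a}\min\{a,b_y\}
  \le\frac{2^z}{w(Y)}\sum_{x,y\in Y}w(x)w(y)\|x-y\|^z
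  \le4^z\cost(Y,C^\star),
\]
where the last step uses the triangle inequality through the center of $Y$.
By Markov's inequality, $Y$ becomes settled with probability at least $1/2$.
So such a round settles a new cluster with probability at least $1/4$.

Let $q$ be the probability in the statement. As $\cost(X,A)$ never increases,
each round starts with $\cost(X,A)>4^{z+1}\OPT$ with probability at least $q$.
At most $k$ rounds can settle a new cluster, and hence $mq/4\le k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set
\begin{equation}\label{eqn:params}
  m:=\lceil8k/\delta\rceil,\qquad
  \alpha:=4^{z+1},\qquad
  M:=\frac{32\pi zk\cdot3^z\alpha(m+2)}{\delta\epsilon},\qquad
  N:=\lceil4M^2\ln M\rceil .
\end{equation}
Then $N\le2^{O(z)}k^4\epsilon^{-2}\log(2k/\epsilon)$. Moreover $N\le M^4$, which
gives $\sqrt{(\ln N)/N}\le1/M$.

If $n\le N$, output $X$ itself. Otherwise, run $m$ rounds of $D^z$-sampling and
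compute the scores~\eqref{eqn:scores}.
By Lemmas~\ref{lemma:scores} and~\ref{lemma:seeding}, with probability at least
$1-\delta/2$ they are valid, with total $T\le3^z\alpha(m+2)$.
In this case, by Corollary~\ref{cor:sampling}, importance sampling with $N$ draws
fails with probability at most $16\pi zkT/(\epsilon M)\le\delta/2$.

For the running time, maintain the nearest point of $A$ for every $x\in X$.
Then each of the $m=O(k)$ rounds takes time $O(n)$, and so does the computation of
the scores. Each of the $N<n$ draws takes time $O(\log n)$, by binary search in
the prefix sums of the scores.
\end{proof}

\subsection{Description of the Coreset Construction Algorithm}

Algorithm~\ref{alg:main} collects the steps of the proof. It accesses the kernel
only to measure distances from data points to points of $A$, and so makes $O(nk)$
queries. Up to the common factor $3^z\alpha$, which cancels in $p_x$, the formula
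for the scores is the one used in~\cite{JKLZ}.

\begin{algorithm}[ht]
\caption{One-round coreset for kernel \kzC}\label{alg:main}
\begin{algorithmic}[1]
  \State set $m$, $\alpha$ and $N$ by~\eqref{eqn:params}; if $n\le N$, return $X$
  \State $A\gets\{x_0\}$ for an arbitrary $x_0\in X$
  \For{$m$ rounds, as long as $\cost(X,A)>0$}
    \State add to $A$ a point $y\in X$ drawn with probability proportional to
    $w(y)\dist(y,A)^z$
  \EndFor
  \State compute $s_x$ by~\eqref{eqn:scores} and $p_x\gets s_x/\sum_ys_y$, for all
  $x\in X$
  \State make $N$ independent draws from $p$; each draw of $x$ adds $w(x)/(Np_x)$
  to its weight in $S$
  \State \Return $S$
\end{algorithmic}
\end{algorithm}

\section{Quadratic Dependence on \texorpdfstring{$k$}{k}}\label{sec:k2}

The proof of Theorem~\ref{thm:main} is complete. As a supplement, we show that
averaging also recovers the exponents of $k$ and $\epsilon$ in~\cite{BJKW}, still
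with no terminal embedding and no iteration.

\begin{theorem}\label{thm:k2}
Fix a constant $0<\delta<1$. Importance sampling with valid scores of total
$T\ge2$ and a suitable $N=\tilde O(z^2kT\epsilon^{-4})$ yields an
$\epsilon$-coreset with probability at least $1-\delta/2$.
Consequently, Theorem~\ref{thm:main} also holds with size
$2^{O(z)}\tilde O(k^2\epsilon^{-4})$, by changing only $N$ in
Algorithm~\ref{alg:main}.
\end{theorem}

Here we quote three classical results, and identify sets with their indicators.
\begin{enumerate}
\item[(i)] (The Johnson--Lindenstrauss bound; see~\cite[Chapter~2]{Wai}.)
If $G\in\RR^{\ell\times d}$ has i.i.d.\ Gaussian entries of mean $0$ and variance
$1/\ell$, then $\Pr[\|Gu\|\notin(1\pm\beta)\|u\|]\le2e^{-\ell\beta^2/8}$ for each
$u\in\RR^d$ and $0<\beta<1$.
\item[(ii)] (\cite{Dud,BEHW}.) If $\psi_1,\dots,\psi_k$ range over a vector space
of real functions of dimension at most $r$, then the sets
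$\{x:\min_j\psi_j(x)>0\}$ have VC dimension $O(kr\log(2k))$.
\item[(iii)] (\cite{LLS}; see also~\cite{HS}.) Let $\calB$ be a family of subsets
of $X$ of VC dimension at most $D$, and let $\eta,\nu,q\in(0,1/2]$. If $N$ is at
least a large enough constant times
$\eta^{-2}\nu^{-1}(D\log\frac1\nu+\log\frac1q)$, then with probability at least
$1-q$, all $B\in\calB$ satisfy $|P_NB-PB|\le\eta(PB+\nu)$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:k2}]
Let $\eta:=\epsilon/9$, $\nu:=1/T$ and $t_x:=(s_x/w(x))^{1/z}$.
Draw $G$ as in~(i), independently of the sample.
Using $\beta=\eta/(2z)$ and a union bound over $k$ centers, we can choose
$\ell=O(z^2\eta^{-2}\log(kT/\eta))$ such that for each fixed $x$ and center set
$C$,
\begin{equation}\label{eqn:jl}
  \Pr_G\big[\dist(Gx,GC)^z\notin(1\pm\eta)\dist(x,C)^z\big]\le\eta\nu .
\end{equation}
Let $\calB_G$ consist of the sets $\{x\in X:\dist(Gx,GC)>\rho t_x\}$ for all
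$\rho\ge0$ and center sets $C$.
Each function $x\mapsto\|Gx-Gc\|^2-\rho^2t_x^2$ is a linear combination of
$\|Gx\|^2$, $t_x^2$, $1$ and the coordinates of $Gx$.
By~(ii), $\calB_G$ has VC dimension $O(k\ell\log(2k))$.
Apply~(iii) with $q=\delta\eta\nu/2$, which requires
$N=\tilde O(z^2kT\epsilon^{-4})$, and call $G$ \emph{bad} for the sample if the
conclusion of~(iii) fails for $\calB_G$.
By Fubini's theorem and Markov's inequality, with probability at least
$1-\delta/2$ the sample satisfies $\Pr_G[G\text{ is bad}]\le\eta\nu$.
Fix such a sample.

Consider a center set $C$ of positive cost, and take $\lambda$ and $f$ as
in~\eqref{eqn:normalized}, so that $Pf=\nu$. We must show that
$\Delta:=|P_Nf-Pf|\le\epsilon\nu$. For $u$ uniform in $[0,1]$, define
\[
  \tilde f(x):=\EE_G\min\{1,\lambda\dist(Gx,GC)/t_x\}^z
  =\Pr_{G,u}\big[\lambda\dist(Gx,GC)>u^{1/z}t_x\big].
\]
By~\eqref{eqn:jl}, $|\tilde f-f|\le\eta(f+\nu)$ pointwise. Hence
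$|P\tilde f-Pf|\le2\eta\nu$ and $|P_N\tilde f-P_Nf|\le\eta(\Delta+2\nu)$.
On the other hand, $\tilde f$ is the average over $G$ and $u$ of a set in
$\calB_G$. Treating bad $G$ separately and using $P\tilde f\le2\nu$, we get
\[
  |P_N\tilde f-P\tilde f|\le\eta(P\tilde f+\nu)+\eta\nu\le4\eta\nu .
\]
The three bounds add up to $\Delta\le\eta\Delta+8\eta\nu$, and so
$\Delta\le9\eta\nu=\epsilon\nu$.
The last claim of the theorem follows because the scores in
Algorithm~\ref{alg:main} have total $2\le T\le2^{O(z)}k$.
\end{proof}

\end{document}
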